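# ON THE DEPENDENCE OF PREFERRED RULES ON THE TERMINAL REWARD IN CONTINUOUS TIME MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

In a finite continuous time Markov decision chain, a decision rule is *preferred* if, for every ε, it forms the initial stationary part of a policy that is ε-optimal for all durations. For chains with rational data we characterize, up to a projection, the regions of terminal rewards in which the actions of a state are preferred: they are the finite covers of a cube by sets with effectively open complements. We then show that if no rule has more than two recurrent classes, almost every terminal reward has a rule that stays preferred when that reward is slightly perturbed, and for rational data an algorithm finds a preferred rule almost everywhere. With three recurrent classes both conclusions can fail.

## 1. Introduction

This paper concerns finite state and action Markov decision chains in continuous time, operated for a long but finite duration. Lembersky [7] proved that one decision rule, chosen before ε, can be used at a loss of at most ε outside a final segment whose length does not grow with the duration. He called such rules *preferred* and raised the problem of determining one. Preferred rules can depend on the terminal reward, however distant the end of the process. We ask what this dependence can look like.

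We first describe (Theorem 1) the sets of terminal rewards for which the actions of a given state are preferred. These sets cover the space, by Lembersky's theorem. For rational data their complements are unions of boxes which a computer can list. Up to a projection there is no further restriction: every finite cover of a cube with this property occurs, on an open set of terminal rewards. For example, an action may be preferred exactly when two ratios of differences of terminal rewards specify a point of a copy of the Mandelbrot set.

We then ask whether a typical terminal reward has a preferred rule that survives small errors in that reward, and whether a preferred rule can be found. The answer turns on the number of recurrent classes that a rule may have. With at most *two* classes, such a rule exists for almost every terminal reward, and for rational data an algorithm finds one (Theorem 2). With *three* classes there may be no such rule on a set of positive measure, and every algorithm may fail on an open set (Theorem 3). In particular, no general algorithm for finding a preferred rule exists.

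Policy improvement finds rules optimal for the average and the sensitive discount criteria (Howard [6], Miller [11], Veinott [15]). The closest work on our question is Lembersky [8], which characterizes preferred rules and considers finding them under conditions on recurrence and accessibility. Zijm [16] showed that the convergence in [7] is exponential. The solution set of the optimality equation was described by Schweitzer and Federgruen [14] and by Akian and Gaubert [1], and our Lemma 6 is in their spirit. For a *given* duration, Majumdar, Salamati and Soudjani [9] proved that the reachability problem is decidable under Schanuel's conjecture. Balaji et al. [4] proved that the discrete time finite horizon problem is EXPTIME-complete.

Our constructions borrow two ideas. One is the simulation of a machine by a differential equation with alternating phases, as in Branicky [5]; Baeumer and Kresin [3] recently carried out such a simulation with piecewise linear equations. We give a separate short simulation, because we need one that moves at bounded speed and tests a real parameter exactly. The other is the representation of a signed quantity by a pair of states; compare the reductions in [2], [4] and [9].

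### 1.1. The decision processes

We use the model of [7], in which $t$ is the time remaining. The state space is $S=\{1,\dots,N\}$. State $i$ has a finite action set $A_i$. Action $a\in A_i$ has a reward rate $r(i,a)$ and transition rates $q(j\mid i,a)$, which are nonnegative for $j\ne i$ and sum to zero. A *decision rule* is an element $f$ of $F=\prod_iA_i$. It has a reward vector $r(f)$, a generator $Q(f)$, and a limiting matrix $P^*(f)=\lim_t e^{tQ(f)}$. The chain is *rational* if all its rates are rational. It *has at most $k$ classes* if no $Q(f)$ has more than $k$ recurrent classes.

A *policy* is a measurable map $\pi:[0,\infty)\to F$, and $f^\infty$ is the policy constantly equal to $f$. Let $V^t(\pi,v)$ be the vector of expected total rewards for duration $t$ and terminal reward $v\in\mathbb R^N$. Maxima of vectors are taken componentwise, $|\cdot|$ is the maximum norm, and $\mathbf 1$ is the vector of ones. Miller [10] showed that some policy $\pi^*$ maximizes $V^t(\pi,v)$ for all $t$ at once, and that the maximum $V^t(v)$ solves

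$$\frac{d}{dt}V^t=H(V^t),\qquad V^0=v,\qquad\text{where } H(x)=\max_{f\in F}\,[r(f)+Q(f)x] \tag{1}$$

(see [7], Lemma 2). A policy $\pi$ is *ε-optimal* if $|V^t(v)-V^t(\pi,v)|\le\varepsilon$ for all $t\ge 0$. A rule $f$ is *preferred* at $v$ if for every $\varepsilon>0$ there is a $t(\varepsilon)$ such that the policy equal to $\pi^*$ on $[0,t(\varepsilon))$ and to $f$ on $[t(\varepsilon),\infty)$ is ε-optimal. Let $F^*(v)$ be the set of these rules.

The two theorems of [7] state that the limit

$$Y(v)=\lim_{t\to\infty}\,[V^t(v)-tU]$$

exists, where $U$ is the maximal average return rate, and that $F^*(v)$ is not empty.

An *action* is preferred if some preferred rule uses it. A rule is *robustly preferred* at $v$ if it is preferred at every terminal reward in a neighborhood of $v$.

### 1.2. Statement of results

A *box* is a product of bounded open intervals with rational endpoints. A set is *effectively open* if it is the union of a recursively enumerable family of boxes. Put $I=(0,1)^d$.

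**THEOREM 1.** *Let $m\ge2$ and $B_1,\dots,B_m\subset I$. The following are equivalent.*

(a) *The sets $B_a$ cover $I$, and each $I\setminus B_a$ is effectively open.*

(b) *There exist a rational chain, a state $i_0$ with actions $1,\dots,m$, an open set $\Omega\subset\mathbb R^N$ defined by finitely many strict rational linear inequalities, and linearly independent rational linear forms $\ell_0,\dots,\ell_d$, with the following properties. The form $\ell_0$ is positive on $\Omega$, the map $\theta=(\ell_1/\ell_0,\dots,\ell_d/\ell_0)$ takes $\Omega$ onto $I$, and for all $v\in\Omega$ and all $a$,*

$$\text{action } a \text{ of state } i_0 \text{ is preferred at } v\iff\theta(v)\in B_a .$$

*The chain in* (b) *can be taken to have zero reward rates and at most $m+1$ classes.*

An algorithm reads a real vector $v$ by asking for the integer parts of $2^kv$, for integers $k$ of its choice. It *succeeds* at $v$ if it stops and returns a member of $F^*(v)$. Otherwise it *fails* at $v$.

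**THEOREM 2.** *Suppose the chain has at most two classes. Then there is an open set $\mathscr G\subset\mathbb R^N$, whose complement has Lebesgue measure zero, such that at each $v\in\mathscr G$ some rule is robustly preferred. Further, there is an algorithm which, given a rational chain with at most two classes, succeeds at every $v\in\mathscr G$ and never returns a rule that is not preferred.*

Neither "two" nor the exceptional set can be dispensed with.

**THEOREM 3.** (i) *There is a rational chain with at most three classes and the following two properties. The terminal rewards at which no rule is robustly preferred form a set of positive measure. Every algorithm fails at all points of some nonempty open set.*

(ii) *There is a rational chain with at most two classes for which no algorithm returns a preferred rule for every rational $v$, even if $v$ is supplied exactly.*

## 2. Preliminaries

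The map $v\mapsto V^t(\pi,v)$ is affine, and its linear part is a stochastic matrix. Hence

$$|V^t(v)-V^t(v')|\le|v-v'|, \tag{2}$$

so $U$ does not depend on $v$. The same inequality holds for $V^t(\pi,\cdot)$ and for $Y$. By (1) and the existence of $Y(v)$,

$$\int_t^{t+1}H(V^u(v))\,du\to U\qquad\text{as } t\to\infty. \tag{3}$$

Since $u^{-1}H(V^u(v))\to\max_fQ(f)U$, it follows that $\max_fQ(f)U=0$. As in [7], let $\tilde F=\{f:Q(f)U=0\}$. Put $\tilde H(x)=\max_{f\in\tilde F}[r(f)+Q(f)x]$. An action not used by $\tilde F$ has $\sum_jq(j\mid i,a)U_j<0$. Therefore, for $x$ in any given bounded set and all $t$ beyond a bound depending only on that set,

$$H(x+tU)=\tilde H(x). \tag{4}$$

Define

$$\mathscr Y=\{y:\tilde H(y)=U\},\qquad F(y)=\{f\in\tilde F:r(f)+Q(f)y=U\}.$$

For $y\in\mathscr Y$ the set $F(y)$ is a nonempty product of action sets. Each $f\in F(y)$ satisfies

$$V^s(f^\infty,y+tU)=y+(t+s)U, \tag{5}$$

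because both sides solve $\dot W=r(f)+Q(f)W$ with the same initial value.

Preferred rules were characterized in [8]. We claim no novelty for the next lemma and prove it for completeness.

**LEMMA 1.** *$Y(v)\in\mathscr Y$ and $F^*(v)=F(Y(v))$.*

PROOF. The first assertion follows from (3) and (4). Write $Y=Y(v)$.

Let $f\in F(Y)$, and choose $t(\varepsilon)$ so that $|V^t(v)-tU-Y|\le\varepsilon/2$ for $t\ge t(\varepsilon)$. By (5), the policy that uses $f$ on $[t(\varepsilon),\infty)$ and $\pi^*$ elsewhere also has reward within $\varepsilon/2$ of $Y+tU$ for these $t$. So it is ε-optimal.

Conversely, let $f$ be preferred, and let $W^t$ be the reward of the associated ε-optimal policy. For large $t$ we have $|W^t-tU-Y|\le2\varepsilon$ and $\dot W=r(f)+Q(f)W$. Integration over $[t,t+1]$ gives

$$|U-r(f)-Q(f)Y-(t+\tfrac12)Q(f)U|\le(4+2\|Q(f)\|)\,\varepsilon .$$

Letting $t\to\infty$ shows that $Q(f)U=0$. Letting $\varepsilon\to0$ then shows that $f\in F(Y)$. ∎

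**LEMMA 2.** (i) *There is an algorithm which, given a rational chain, $v$ and a rational $\delta>0$, returns an integer $t\ge0$ and a rational $y\in\mathscr Y$ such that $|V^u(v)-uU-y|\le\delta$ for all $u\ge t$. In particular $|Y(v)-y|\le\delta$.*

(ii) *In a rational chain, the set of $v$ at which a given action is not preferred is effectively open.*

PROOF. The vector $U$ is rational and is found by policy improvement [6], [11]. Thus $\mathscr Y$ is a known finite union of rational polyhedra, and its rational points are dense in it. Search in parallel for an integer $t\ge0$ and a rational $y\in\mathscr Y$ with

$$H(y+tU)=U,\qquad|V^t(v)-tU-y|<\delta .$$

The equality can be checked exactly. The inequality can be confirmed whenever it is true, since $H$ has a known Lipschitz constant and Euler's method solves (1) with known error bounds. A suitable pair exists by (4) and Lemma 1, so the search ends.

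Now $H(y+uU)$ is nonincreasing in $u$ and is at least $\tilde H(y)=U$. It therefore equals $U$ for $u\ge t$. Hence $V^{u-t}(y+tU)=y+uU$, and (2) gives (i).

An action not used by $\tilde F$ is never preferred. By Lemma 1, any other action $a\in A_i$ fails to be preferred exactly when

$$r(i,a)+\sum_jq(j\mid i,a)Y_j(v)<U_i .$$

The left side can be computed to any accuracy by (i), and it has a known Lipschitz constant. So we can list boxes, centered at rational points, whose union is the set where the inequality holds. ∎

## 3. Proof of Theorem 1

The construction has three parts. We build a piecewise linear differential equation that tests a real parameter. We realize this equation in the maximal rewards of one recurrent class, where its solution appears multiplied by a decaying exponential. Finally we add states that keep a permanent record of the outcome.

A *max function* is the maximum of finitely many rational linear forms. Sums and nonnegative rational multiples of max functions are max functions. A function is *piecewise linear* if it is a difference of two max functions. Such functions are Lipschitz and positively homogeneous. They are closed under sums and rational multiples, and also under maxima and minima, since

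$$\max\{g-h,\;g'-h'\}=\max\{g+h',\;g'+h\}-(h+h').$$

**LEMMA 3.** *Let $O_1,\dots,O_m\subset I$ be effectively open. There exist an integer $M>d$, a box $X\subset\mathbb R^{M-d}$, and piecewise linear functions $G_0,\dots,G_M,\zeta_1,\dots,\zeta_m$ of $\xi=(\xi_0,\dots,\xi_M)$ with the following property. If $\dot\xi=G(\xi)$ and $\xi(0)=(1,\theta,x)$, where $\theta\in I$ and $x\in X$, then*

(i) *$\xi_0(t)=1$, $|\dot\xi(t)|\le4$ and $0\le\zeta_a(\xi(t))\le1$ for all $t\ge0$;*

(ii) *if $\theta\notin O_a$, then $\zeta_a(\xi(t))=0$ for all $t\ge0$;*

(iii) *if $\theta\in O_a$, then $\zeta_a(\xi(t))=1$ for all large $t$.*

PROOF. *The machine.* For a tuple $n=(n_0,\dots,n_{2d})$ of nonnegative integers with $n_0\ge1$, put

$$R(n)=\prod_{l=1}^d\,(n_l/n_0,\;n_{d+l}/n_0).$$

Write $O_a=\bigcup_{n\in\Lambda_a}R(n)$, where $\Lambda_a$ is recursively enumerable and closed under multiplication by positive integers.

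A counter machine has finitely many internal states $\sigma$ and finitely many counters $n_0,n_1,\dots$. Its *situation* $\tau=(\sigma,Z)$ consists of its state and the set $Z$ of indices of the counters that are zero. The situation determines the next state $\operatorname{next}(\tau)$ and increments $\Delta_j(\tau)\in\{-1,0,1\}$ of the counters, with $\Delta_j(\tau)\ge0$ for $j\in Z$.

Counter machines are universal (Minsky [12]). So there is one that starts with all counters zero, runs forever, and has states $\sigma_1,\dots,\sigma_m$ such that the values of $(n_0,\dots,n_{2d})$ at the visits to $\sigma_a$ make up exactly $\Lambda_a$.

*The equation.* The variables are $\theta_1,\dots,\theta_d$, a clock $(\gamma_1,\gamma_2)$, and $e_\tau,\ u_\sigma,\ k_j,\ z_l,\ \beta_a$. Here $\tau$ ranges over situations, $\sigma$ over states, $j$ over counters, $1\le l\le d$ and $1\le a\le m$. Put

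$$\rho(x)=\min\{1,(2x-\tfrac12)^+\},\qquad [x]_p=\max\{-p,\min\{x,p\}\},$$

$$\Gamma(g)=\min\{g,(\gamma_1+g/2)^+\},\qquad p_W=\Gamma(1),\qquad p_R=\min\{1,(-\gamma_1-\tfrac12)^+\}.$$

Thus $\rho(x)=0$ for $x\le\frac14$ and $\rho(x)=1$ for $x\ge\frac34$. For $\tau=(\sigma,Z)$, let $\chi_\tau$ be the minimum of $\rho(u_\sigma)$, the numbers $1-\rho(k_j)$ for $j\in Z$, and the numbers $\rho(k_j)$ for $j\notin Z$. The equations are

$$\begin{aligned}
&\dot\theta_l=0,\qquad\dot\gamma_1=\gamma_2,\qquad\dot\gamma_2=-\gamma_1,\\
&\dot e_\tau=[4(\chi_\tau-e_\tau)]_{p_R},\\
&\dot u_\sigma=\Big[4\Big(\sum_{\tau:\,\operatorname{next}(\tau)=\sigma}\rho(e_\tau)-u_\sigma\Big)\Big]_{p_W},\\
&\dot k_j=\sum_\tau\Delta_j(\tau)\min\{p_W,\rho(e_\tau)\},\\
&\dot z_l=\sum_\tau\Delta_0(\tau)\min\{\Gamma(\theta_l),\rho(e_\tau)\},\\
&\dot\beta_a=\Big(\min\big\{p_R,\ \rho(u_{\sigma_a}),\ \min_l(z_l-k_l-1),\ \min_l(k_{d+l}-z_l-1)\big\}\Big)^+ .
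\end{aligned}$$

Let $\zeta_a=\rho(\beta_a)$. Adjoin a variable $\xi_0$ with $\dot\xi_0=0$, and multiply every constant term in these formulas by $\xi_0$. This makes all the functions piecewise linear and changes nothing when $\xi_0=1$.

The box $X$ requires each variable other than $\xi_0$ and $\theta$ to be at distance less than $\frac14$ from a nominal value. The nominal value is $-3$ for $\gamma_1$. It is $1$ for the $u_\sigma$ of the starting state and for the $e_\tau$ of the starting situation. It is $0$ for all other variables.

*The clock.* The function $\gamma_1$ is a sinusoid with amplitude between 2 and 4. Write $\kappa=3.14\ldots$ for its half period. Time divides into alternating *reading* intervals, where $\gamma_1\le-\frac12$, and *writing* intervals, where $\gamma_1\ge-\frac12$. Time 0 lies inside a reading interval, which we number 0.

The pulse $p_R$ vanishes on writing intervals. On a full reading interval $\gamma_1\le-\frac32$ for a time at least $2\arccos\frac34>1$, so $\int p_R\,dt>1$ there.

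For $0\le g\le1$, the pulse $\Gamma(g)$ vanishes on reading intervals. Since $\gamma_1(t+\kappa)=-\gamma_1(t)$, its values at times $t$ and $t+\kappa$ add up to $g$. Therefore, whatever the amplitude and phase,

$$\int\Gamma(g)\,dt=\kappa g\qquad\text{over each writing interval.} \tag{6}$$

We also need the following observation. Suppose $\dot x=[4(b-x)]_{p(t)}$, where $b$ is constant and $0\le p\le1$. Then $|x-b|$ never increases, and it decreases at rate $p$ while it is at least $\frac14$. If it starts at no more than $\frac54$ and $\int p\,dt>1$, it therefore ends at no more than $\frac14$.

*The simulation.* Suppose that after $\nu$ steps the machine has state $\sigma$, situation $\tau$ and counters $n_j$. We claim that throughout reading interval $\nu$ the vector $u$ is within $\frac14$ of the indicator vector of $\sigma$, and

$$k_j=k_j(0)+\kappa n_j,\qquad z_l=z_l(0)+\kappa n_0\theta_l. \tag{7}$$

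We also claim that at the end of that interval $e$ is within $\frac14$ of the indicator vector of $\tau$.

On a reading interval $u$, $k$ and $z$ are constant. If they are as claimed, then $\chi$ is exactly the indicator vector of $\tau$. For $\nu=0$, the vector $e$ starts within $\frac14$ of $\chi$ and stays so. For $\nu\ge1$ it starts within $\frac54$ of $\chi$, and the observation applies.

On the next writing interval $e$ is constant, and the numbers $\rho(e_{\tau'})$ form exactly the indicator vector of $\tau$. By the observation, $u$ ends within $\frac14$ of the indicator vector of $\operatorname{next}(\tau)$. By (6), $k_j$ changes by $\kappa\Delta_j(\tau)$ and $z_l$ by $\kappa\Delta_0(\tau)\theta_l$. The claims follow by induction. Along this solution the clock variables have speed at most 4 and all others have speed at most 1, which gives (i).

*The test.* The variable $\beta_a$ is nondecreasing, and it is constant on writing intervals. On a reading interval, by (7), the quantities $z_l-k_l-1$ and $k_{d+l}-z_l-1$ differ by less than $\frac12$ from

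$$\kappa(n_0\theta_l-n_l)-1\qquad\text{and}\qquad\kappa(n_{d+l}-n_0\theta_l)-1 .$$

So $\dot\beta_a>0$ requires that the machine be in state $\sigma_a$ and that $\theta\in R(n)$. In that case $\theta\in O_a$. If $\theta\notin O_a$, therefore, $\beta_a$ stays below $\frac14$, and (ii) holds.

If $\theta\in O_a$, choose $n\in\Lambda_a$ with $\theta\in R(n)$. Replacing $n$ by a multiple, we may assume that all the numbers $n_0\theta_l-n_l$ and $n_{d+l}-n_0\theta_l$ are at least 1. The machine visits $\sigma_a$ with these counters after some $\nu\ge1$ steps. Since $\kappa-\frac32>1$, we have $\dot\beta_a=p_R$ on reading interval $\nu$. Afterwards $\beta_a>\frac34$, and (iii) holds. ∎

We now turn the equation into a decision chain with zero reward rates. Let $K$ consist of two states $j'$ and $j''$ for each $j=0,\dots,M$, and one further state $o$. Choose max functions $\phi_{j'}$ and $\phi_{j''}$ with $G_j=\phi_{j'}-\phi_{j''}$. Let $\phi_o$ be a max function, to be specified later, and let $\bar\phi$ be the average of $\phi_i$ over $i\in K$. For a vector $V$ indexed by a state space containing $K$, put

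$$(DV)_j=V_{j'}-V_{j''},\qquad\bar V=|K|^{-1}\sum_{i\in K}V_i .$$

To *give a state $i$ the actions of* a max function $\phi$ means to give it one action for each linear form $\alpha$ occurring in $\phi$, with rates defined by the identity

$$\sum_jq(j\mid i,\alpha)V_j=\alpha(DV)+\lambda(\bar V-V_i). \tag{8}$$

The right side vanishes when $V$ is constant. We take the integer $\lambda$ so large that, for each of the finitely many forms used, the coefficient of $V_j$ is positive for every $j\in K\setminus\{i\}$. Then (8) defines legitimate rational rates.

Give each $i\in K$ the actions of $\phi_i$. Then $K$ is a recurrent class under every rule.

**LEMMA 4.** *Suppose $Dv=(1,\theta,x)$ with $\theta\in I$ and $x\in X$. Let $\xi$ be as in Lemma 3, and write $V^t=V^t(v)$. Then $DV^t=e^{-\lambda t}\xi(t)$. Further, the components $V^t_i$, $i\in K$, have a common limit $c$, and*

$$c-\bar V^t=\int_t^\infty e^{-\lambda s}\bar\phi(\xi(s))\,ds. \tag{9}$$

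PROOF. On $K$, equation (1) reads $\dot V_i=\phi_i(DV)+\lambda(\bar V-V_i)$. Subtracting the equations for $j'$ and $j''$ gives

$$\frac d{dt}DV=G(DV)-\lambda DV.$$

By homogeneity $e^{-\lambda t}\xi(t)$ solves this equation, so the first assertion follows from uniqueness. Averaging over $K$ gives $\frac d{dt}\bar V=e^{-\lambda t}\bar\phi(\xi(t))$. Since $|\xi(t)|=O(1+t)$, the average has a limit $c$ satisfying (9). Finally,

$$\frac d{dt}\big[e^{\lambda t}(V_i-\bar V)\big]=\phi_i(\xi(t))-\bar\phi(\xi(t))=O(1+t),$$

so $V_i^t-\bar V^t\to0$. ∎

Write $\zeta_a=\zeta_a'-\zeta_a''$ as a difference of max functions, and take $\phi_o=|K|\sum_b\zeta_b''$. Then

$$\psi_a\equiv\bar\phi+\zeta_a-\tfrac12\xi_0=|K|^{-1}\sum_{i\ne o}\phi_i+\sum_{b\ne a}\zeta_b''+\zeta_a'-\tfrac12\xi_0$$

is a max function. Adjoin *waiting states* $w_1,\dots,w_m$. Give $w_a$ the actions of $\psi_a$, all of which lead into $K$, and one more action with all rates zero.

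None of the functions $\phi_i,\psi_a$ depends on $\lambda$. We may therefore also require $\lambda\ge16L$, where $L$ is a Lipschitz constant of $\bar\phi$. The term $\bar\phi$ in $\psi_a$ is there to offset the integral in (9). This lets us compare the reward at $w_a$ with $c$ without knowing $c$.

**LEMMA 5.** *In addition to the hypothesis of Lemma 4, suppose $v_{w_a}<v_i$ for all $i\in K$. Then $Y_{w_a}(v)=c$ if $\theta\notin O_a$, and $Y_{w_a}(v)>c$ if $\theta\in O_a$.*

PROOF. Here $U=0$. Put $W(t)=V^t_{w_a}-c$. Since $K$ cannot be left and the reward rates are zero, $c\ge\min_{i\in K}v_i$. Thus $W(0)<0$. By (1), (8) and Lemma 4,

$$\dot W=\max\{0,\;e^{-\lambda t}\eta(t)-\lambda W\}, \tag{10}$$

where

$$\eta(t)=\psi_a(\xi(t))-\int_0^\infty\lambda e^{-\lambda s}\bar\phi(\xi(t+s))\,ds .$$

Lemma 3(i) gives $|\bar\phi(\xi(t+s))-\bar\phi(\xi(t))|\le4Ls$. Consequently

$$|\eta(t)-\zeta_a(\xi(t))+\tfrac12|\le4L/\lambda\le\tfrac14 .$$

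In particular $\eta$ is bounded. By (10), $W$ is nondecreasing.

*Case 1.* $\theta\notin O_a$. Then $\eta<0$ at all times, so $\dot W=0$ whenever $W\ge0$. Hence $W$ never becomes positive. Its limit cannot be negative, for then (10) would give $\dot W$ a positive limit. So $W\to0$.

*Case 2.* $\theta\in O_a$. Then $\frac d{dt}(e^{\lambda t}W)\ge\eta(t)\ge\frac14$ for all large $t$. So $W$ becomes positive, and being nondecreasing it has a positive limit. ∎

PROOF OF THEOREM 1. Assume (a), and carry out the construction with $O_a=I\setminus B_a$. Adjoin a state $i_0$ whose action $a$ moves at rate 1 to each $w_b$ with $b\ne a$. The only possible recurrent classes are $K$ and the $m$ singletons $\{w_a\}$.

Put $\ell_l(v)=(Dv)_l$ for $0\le l\le d$. Let $\Omega$ be the set of $v$ such that

$$\ell_0(v)>0,\qquad Dv/\ell_0(v)\in\{1\}\times I\times X,\qquad v_{w_a}<v_i\ \text{ for all } a \text{ and all } i\in K.$$

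This set has the required form, and $\theta(\Omega)=I$.

Let $v\in\Omega$. Since the reward rates vanish, multiplying $v$ by a positive number does not change the preferred rules. So assume $\ell_0(v)=1$. By Lemma 1, the preferred actions of $i_0$ are those maximizing $\sum_{b\ne a}(Y_{w_b}-Y_{i_0})$, that is, those minimizing $Y_{w_a}$. By Lemma 5, $Y_{w_a}\ge c$, with equality exactly when $\theta(v)\in B_a$. Equality holds for some $a$ because the $B_a$ cover $I$. This proves (b).

Assume (b). The $B_a$ cover $I$ because preferred rules exist and $\theta$ is onto. By Lemma 2(ii), the set of $v\in\Omega$ at which $a$ is not preferred is a recursively enumerable union of boxes $R$. Then $I\setminus B_a$ is the union of the images $\theta(R)$. Each image is open, since the forms $\ell_l$ are independent. Whether a given box lies in $\theta(R)$ is a first order statement about the real field, and so is decidable by Tarski's theorem. Listing these boxes for every $R$ proves (a). ∎

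## 4. Proof of Theorem 2

A set of states is *closed under $f$* if $Q(f)$ has no positive rate out of it. We use the following standard facts. If $Q(f)h\le0$, then the set where $h$ is least is closed under $f$, the vector $h$ is constant on each recurrent class of $f$, and $h\ge P^*(f)h$. If $Q(f)h=0$, the same applies to $-h$.

Throughout this section the chain has at most two classes. Rules can be pieced together state by state, and therefore

$$\text{there are no three disjoint nonempty sets each closed under some rule.} \tag{11}$$

Fix $y\in\mathscr Y$. Put $H_y(h)=\max_{f\in F(y)}Q(f)h$ and $\operatorname{sp}(h)=\max_ih_i-\min_ih_i$. An action used by $\tilde F$ but not by $F(y)$ falls strictly short of the maximum in $\tilde H(y)$. Also, $H$, $\tilde H$ and $H_y$ are unchanged when a multiple of $\mathbf 1$ is added to the argument. With (4), it follows that there are $\delta>0$ and $T$ such that

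$$H(y+h+tU)=\tilde H(y+h)=U+H_y(h)\qquad\text{if }\operatorname{sp}(h)<\delta,\ t\ge T. \tag{12}$$

Call $h$ a *direction* at $y$ if $H_y(h)=0$, $\min_i h_i=0$ and $\max_i h_i=1$. By (12), every $y'\in\mathscr Y$ with $0<\operatorname{sp}(y'-y)<\delta$ has the form

$$y'=y+b\mathbf 1+\mu h,\qquad b\in\mathbb R,\quad0<\mu<\delta,\quad h\text{ a direction at } y. \tag{13}$$

For each direction $h$ choose $f_h\in F(y)$ with $Q(f_h)h=0$. Then $f_h\in F(y')$ for all points (13) with this $h$, and for all $y'\in y+\mathbb R\mathbf 1$.

**LEMMA 6.** *The zero set of a direction at $y$ is closed under every rule in $F(y)$. Distinct directions have disjoint zero sets. In particular, there are at most two directions at $y$.*

PROOF. The first assertion holds because $Q(f)h\le0$ for all $f\in F(y)$.

Suppose the zero sets of directions $h$ and $h'$ have a nonempty intersection $E$. Then $E$ is closed under every rule in $F(y)$. The set $\{h=1\}$ is closed under $f_h$, so it contains a recurrent class $R$ of $f_h$. The set $\{h'=1\}$ is closed under $f_{h'}$. Both $R$ and $\{h'=1\}$ are disjoint from $E$, so by (11) they meet. Since $Q(f_h)h'\le0$, the vector $h'$ is constant on $R$. Thus $h'=1$ on $R$.

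The rule $f_h$ also has a recurrent class inside $E$, and it has no third one. Hence $h=h'$ on all its recurrent states, and

$$h'\ge P^*(f_h)h'=P^*(f_h)h=h .$$

By symmetry $h=h'$. The last assertion now follows from (11). ∎

Call $y\in\mathscr Y$ *regular* if one rule belongs to $F(y')$ for all $y'\in\mathscr Y$ near $y$.

**LEMMA 7.** *The points of $\mathscr Y$ that are not regular lie on countably many lines $y+\mathbb R\mathbf 1$, where each such $y$ has exactly two directions.*

PROOF. If $y$ has no direction, any rule in $F(y)$ shows that it is regular. If it has just one direction $h$, then $f_h$ does so.

Suppose $y$ is not regular. Then it has two directions. In (13), $h$ is obtained from $y'-y$ by subtracting its least component and dividing by its span. Thus $h$ depends continuously on $y'$, and since it takes only two values it is locally constant. So $f_h$ shows that every point (13) is regular.

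The only points of $\mathscr Y$ in the open set $\{y':\operatorname{sp}(y'-y)<\delta\}$ that can fail to be regular are therefore those on $y+\mathbb R\mathbf 1$. Countably many such open sets cover all the points that are not regular. ∎

**LEMMA 8.** *If $y$ has two directions, then $\{v:Y(v)\in y+\mathbb R\mathbf 1\}$ has measure zero.*

PROOF. Consider the chain whose rules are those of $F(y)$ and whose reward rates are zero. Let $\Phi^s(h)$ be its maximal reward for terminal reward $h$. The limit $Z(h)=\lim_s\Phi^s(h)$ exists by [7] and is continuous by (2). Put

$$\mathscr N=\{h:Z(h)\in\mathbb R\mathbf 1\}.$$

The zero sets $E_1,E_2$ of the two directions are disjoint, and neither can be left in this chain. Adding $\mu$ to the components of $h$ in $E_1$ therefore adds $\mu$ to $Z(h)$ on $E_1$ and leaves $Z(h)$ unchanged on $E_2$. So the closed set $\mathscr N$ meets each line parallel to the indicator vector of $E_1$ at most once. By Fubini's theorem it has measure zero.

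We have $\operatorname{sp}(\Phi^s(h))\le\operatorname{sp}(h)$. By (12) and uniqueness in (1),

$$V^s(y+h+tU)=y+(t+s)U+\Phi^s(h)\qquad\text{if }\operatorname{sp}(h)<\delta,\ t\ge T .$$

Suppose $Y(v)\in y+\mathbb R\mathbf 1$. For some integer $t\ge T$, the vector $h=V^t(v)-y-tU$ has span less than $\delta$. Then $Y(v)=y+Z(h)$, so $h\in\mathscr N$. Hence $v$ belongs to one of the countably many sets $(V^t)^{-1}(y+tU+\mathscr N)$.

Since $H$ is Lipschitz, (1) can be solved backwards, and $V^t$ has a Lipschitz inverse on $\mathbb R^N$. Each of these sets therefore has measure zero. ∎

PROOF OF THEOREM 2. Let $\mathscr G=\{v:Y(v)\text{ is regular}\}$. The regular points are relatively open in $\mathscr Y$ and $Y$ is continuous, so $\mathscr G$ is open. Its complement has measure zero by Lemmas 7 and 8. At each $v\in\mathscr G$ some rule is robustly preferred, by Lemma 1 and the continuity of $Y$.

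For a rational chain the algorithm proceeds in stages. At stage $k$ it obtains from Lemma 2 a rational $y_k$ with $|y_k-Y(v)|\le2^{-k}$. It then checks whether some rule belongs to $F(y')$ for all $y'\in\mathscr Y$ with $|y'-y_k|\le2^{-k}$. This takes finitely many linear programs. If there is such a rule, the algorithm returns it.

Any rule returned lies in $F(Y(v))=F^*(v)$. If $Y(v)$ is regular, the check succeeds for all large $k$. ∎

## 5. Proof of Theorem 3

Take $d=1$ and $m=2$. There are disjoint recursively enumerable sets $C_1,C_2$ of positive integers such that no recursive set contains $C_1$ and misses $C_2$ (see [13]). Put $J_n=(2^{-n-1},2^{-n})$.

Construct a Cantor set $C\subset[\frac12,1]$ as follows. At stage $n\ge1$, remove an open middle interval of length $4^{-n}/2$ from each of the $2^{n-1}$ remaining intervals. The set $C$ has measure $\frac14$.

For $a=1,2$, let $O_a$ be the union of the intervals $J_n$ with $n\in C_a$ and of the intervals removed at stages congruent to $a$ modulo 2. The sets $O_1$ and $O_2$ are disjoint and effectively open. Every point of $C$ lies in the closure of both.

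PROOF OF (i). Apply Theorem 1 with $B_a=I\setminus O_a$. This gives a rational chain with at most three classes.

Suppose $v\in\Omega$ and $\theta(v)\in C$. Since $\theta$ is an open map, every neighborhood of $v$ contains points at which action 1 of $i_0$ is not preferred, and points at which action 2 is not. So no rule is robustly preferred at $v$. Near each point of $\Omega$ the map $\theta$ is one coordinate of a smooth coordinate system. Applying Fubini's theorem near a preimage of a density point of $C$, we see that these $v$ form a set of positive measure.

Next suppose that some algorithm succeeds on a dense set. The set $\Omega_n=\{v\in\Omega:\theta(v)\in J_n\}$ is open and nonempty, and its rational points can be listed. Given $n$, run the algorithm on all these points in parallel until one run stops.

A run that stops has asked finitely many questions. The algorithm therefore behaves identically on a half-open dyadic cube containing the input. If the input is in $\Omega_n$, this cube meets $\Omega_n$ in a set with nonempty interior.

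Apply this first to a point of $\Omega_n$ at which the algorithm succeeds. Its cube contains a rational point of $\Omega_n$, so one of our runs does stop. Apply it next to the run we found. Its cube contains a point of $\Omega_n$ at which the algorithm succeeds, so the rule returned is preferred at some point of $\Omega_n$.

That rule uses action 2 at $i_0$ if $n\in C_1$, and action 1 if $n\in C_2$. The set of $n$ for which we obtain action 2 is thus a recursive set containing $C_1$ and missing $C_2$. This is impossible. Hence the set on which an algorithm succeeds is never dense. ∎

PROOF OF (ii). Apply Lemma 3 to the same $O_1,O_2$. Take two copies $K_1,K_2$ of the class $K$, with a common $\lambda$ and no waiting states. In $K_a$ use the max function

$$\phi_o=\zeta_1'+\zeta_2'-\zeta_a=\zeta_a''+\zeta_{3-a}' .$$

Adjoin a state $i_0$ whose action $a$ moves at rate 1 to the state $o$ of $K_a$. Every rule has exactly two recurrent classes.

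Given $n$, choose a rational $v$ that is the same on both copies and has $Dv=(1,\theta,x)$, where $\theta$ is the midpoint of $J_n$ and $x$ is the center of $X$. The two copies then have the same $\xi$. By (9) with $t=0$, their limits satisfy

$$c_2-c_1=|K|^{-1}\int_0^\infty e^{-\lambda s}\,[\zeta_1(\xi(s))-\zeta_2(\xi(s))]\,ds .$$

By Lemma 3 this is positive if $n\in C_1$ and negative if $n\in C_2$. By Lemma 1, only action 2 of $i_0$ is preferred in the first case, and only action 1 in the second. An algorithm returning a preferred rule for every rational $v$ would therefore separate $C_1$ from $C_2$. ∎

## 6. Remarks

With a single class the terminal reward plays no part. Indeed, let $y,y'\in\mathscr Y$. The set where $y'-y$ is least is closed under the rules of $F(y)$, and the set where it is greatest is closed under those of $F(y')$. These sets must meet, so $y'-y$ is constant and $F(y)=F(y')$. Any solution of the optimality equation then yields all the preferred rules. For rational chains, therefore, a preferred rule can be found everywhere with one class, almost everywhere with two, and in general not even on a dense set with three.

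The difference between two classes and three concerns how the regions fit together, since a single region can be complicated already with two. Keep only $K$ and $w_1$ in the construction of Section 3. By Lemmas 1 and 5, the actions leaving $w_1$ are preferred exactly when $\theta\notin O_1$, and $O_1$ may be any effectively open subset of $I$. Waiting, however, is always preferred.

The obstacle in Theorem 3 is the requirement that one rule serve for all ε. For a rational chain and a given ε, apply Lemma 2 with $\delta\le\varepsilon/2$ and take any $f\in F(y)$. By (5), the policy equal to $\pi^*$ on $[0,t)$ and to $f$ on $[t,\infty)$ is ε-optimal. So for each ε an initial rule and the length of a final segment can always be computed.

We have not tried to keep the number of states small, and we do not know the least number for which Theorem 3 holds. Also, only terminal rewards have been perturbed here; the transition and reward rates are held fixed throughout.
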